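# Critical mutation rates in finite populations with forbidden mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neutral Moran process with $d$ strategies and $N$ individuals, the maximum of the stationary distribution leaves the homogeneous states at the mutation rate $1/(N+d)$, provided that all mutations are equally likely [A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. E **74**, 011901 (2006)]. We ask what becomes of this threshold if some strategies can be reached only through intermediate ones. We fix $d$, the game, and a strongly connected graph of allowed mutations. We let $N\to\infty$, with selection intensity $O(1/N)$ and mutation rate at least of order $1/N$. We prove that the most probable state begins to contain all strategies at
$$u_c\sim\kappa\,\frac{\ln N}{N\ln_D N}.$$
Here $D$ is the diameter of the graph, $\ln_D$ is the $D$-fold iterated logarithm, and $\kappa$ is an explicit constant that does not depend on the game. A single forbidden mutation thus raises the threshold by an unbounded factor. The threshold ends a cascade of transitions on $D$ different scales. On each scale, a finite optimization problem gives the absent strategies and the exponent of the maximal probability. For binary sequences with single-site mutations, the most probable state gains one Hamming shell at a time. Reversibility is not assumed.

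## I. Introduction

Random drift removes strategies from a finite population, and mutation brings them back. The balance between the two is recorded in the stationary distribution. Traulsen, Claussen, and Hauert [1] formulated the frequency dependent Moran process [2] for $d$ strategies and an arbitrary mutation matrix. For neutral dynamics with equal rates between all pairs of strategies, they found the critical mutation rate $1/(N+d)$. Below it the distribution peaks in the corners of the simplex, and above it in the interior.

This transition has since been studied on networks of individuals [3] and through the marginal distributions of multistate voter models [4]. Braha and de Aguiar [5] treat it exactly when mutation does not depend on the parent. For a stochastic Eigen model, Crosato, Spinney, and Morris [6] derive a threshold from a conjectured criterion, in which only the total mutation rate enters.

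For a general mutation matrix, no formula for the stationary distribution is known. There are expansions for rare mutations [7], and asymptotics for large samples with an interior composition at fixed scaled mutation rates [8]. Epstein and Mazzeo [9] bound the diffusion limit up to the boundary by Wright's power laws [10] with state dependent exponents. They need these exponents to be strictly positive, which here means that every strategy mutates directly into every other one. This fails for sequences, for stepwise traits, and for strategies that change one decision at a time.

That such restrictions matter is known from the stepwise mutation model. There, Kesten [11] found that the number of alleles at a fixed scaled mutation rate grows like the inverse of an iterated exponential; see also Donnelly and Kurtz [12]. A related mechanism produces the iterated logarithms below. To our knowledge, its effect on the critical mutation rate has not been considered. Here we determine that rate to leading order for every fixed, strongly connected mutation graph under weak selection.

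Section II defines the process. Section III states the results and gives two examples. Estimates of the stationary distribution are collected in Sec. IV and used in Sec. V to prove the results. Section VI shows in which sense the value $1/(N+d)$ survives. The three longer estimates are derived in the Appendices.

## II. Moran process on a mutation graph

A state is a vector $n=(n_1,\dots,n_d)$ of nonnegative integers with sum $N$, and $x=n/N$. For a payoff matrix $(m_{lk})$ and selection intensity $w$, the fitness of type $l$ and the average fitness are
$$\pi_l=1-w+w\,\frac{\sum_k m_{lk}n_k-m_{ll}}{N-1},\qquad \phi=\sum_l x_l\pi_l .$$
A parent is chosen proportional to fitness, and its offspring replaces a random individual. A parent of type $l$ has offspring of type $k\ne l$ with probability $q_{lk}=uR_{lk}$, where $R_{lk}\ge0$. We put $R_{ll}=0$ and $R_l=\sum_kR_{lk}$, and require $q_{ll}=1-uR_l>0$. The *mutation graph* has an edge $l\to k$ whenever $R_{lk}>0$. It is assumed to be strongly connected.

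We let updates occur at rate $N$, which does not change the stationary distribution $P$. A type $k$ is then replaced by a type $j$ at rate
$$c_{kj}=x_k\beta_j,\qquad \beta_j=\frac1\phi\sum_l n_l\pi_lq_{lj}.\tag{1}$$
The generator is denoted by $\mathcal L$. A *mode* is a state at which $P$ attains its global maximum.

**Standing assumptions.** The number $d\ge2$, the payoff matrix and $R$ are fixed. As $N\to\infty$, the product $Nw$ stays bounded and $\theta=Nu$ stays bounded away from zero.

The letters $c,C$ without type indices denote positive constants that do not depend on $N$ or on the state. Estimates hold for large $N$. The supply of mutants of type $k$ is $\theta_k(n)=\theta\sum_lx_lR_{lk}$. Since $\pi_l/\phi=1+O(1/N)$, the birth rate $\beta_k$ and the drift $a_k$ of $n_k$ satisfy
$$\beta_k=(n_k+\theta_k)(1+O(u)),\qquad a_k=\beta_k-n_k=\theta_k-\theta R_kx_k+O(1).\tag{2}$$
In particular, $|a_k|\le C\theta$. Let $x^*$ be the fixed point of the neutral replicator-mutator equation, $\sum_lx^*_lR_{lk}=R_kx_k^*$. All its entries are positive.

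## III. Critical mutation rates

Write $\ln_1N=\ln N$ and $\ln_{r+1}N=\ln\ln_rN$. Let $\operatorname{dist}(j,S)$ be the length of a shortest directed path from $j$ to the set $S$, with $\operatorname{dist}(j,\emptyset)=\infty$. The diameter $D$ is the largest distance from one type to another.

We call $(j,S)$ an *$r$-pair* if $\operatorname{dist}(j,S)\ge r$. The rate at which $j$ mutates to within distance $r-1$ of $S$ is
$$\gamma_r(j,S)=\sum_{l:\ \operatorname{dist}(l,S)\le r-1}R_{jl}.$$
Define
$$\kappa=\max_{D\text{-pairs},\ S\neq\emptyset}\frac{|S|}{\gamma_D(j,S)},\qquad u_c=\kappa\,\frac{\ln N}{N\ln_DN}.\tag{3}$$

**Theorem 1.** *Under the standing assumptions, let $i$ be any mode.*

*(a) If $\limsup u/u_c<1$, some strategy is absent from $i$ for all large $N$.*

*(b) If $\liminf u/u_c>1$, every strategy is present in $i$ for all large $N$. If in addition $D\ge2$, then $i/N\to x^*$.*

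For $D=1$ the logarithms cancel and $u_c=1/(N\min_{j\ne k}R_{jk})$. With equal rates this is the result of [1] to leading order.

The next theorem describes the transitions on the way to $u_c$. Let
$$\Phi_r(\tau)=\max_{r\text{-pairs}}\big[\,|S|-\tau\gamma_r(j,S)\,\big],\tag{4}$$
and call the maximizing pairs *optimal*.

**Theorem 2.** *Under the standing assumptions, fix $r\ge1$ and suppose that $\theta\ln_rN/\ln N\to\tau<\infty$. If $r\ge2$, suppose also that $\theta\ln_{r-1}N/\ln N\to\infty$, which is automatic for $\tau>0$. Then*
$$\max_nP(n)=N^{-(d-1)+\Phi_r(\tau)+o(1)}.$$
*Let $i$ be a mode and $S$ the set of strategies absent from it. For every $\delta>0$ and all large $N$, each $j$ with $i_j\ge\delta N$ forms an optimal pair $(j,S)$. If $r\ge2$, each strategy outside $S$ has $N^{1-o(1)}$ individuals.*

The following heuristic explains the scales. A face of the simplex on which $|S|$ types are absent has fewer states than the interior, by a factor $N^{|S|}$. This favors its individual states. To keep a type absent cheaply, its mutational parents must have frequency about $1/\ln N$, their parents about $1/\ln_2N$, and so on. After $r$ steps this chain meets the dominant type $j$, whose mutants must be held at frequency $1/\ln_{r-1}N$. That has probability about $\exp(-\theta\gamma_r\ln_rN)$. Equation (4) compares the two factors.

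### A. Three strategies

Take $d=3$ and all $R_{jk}=1$, except $R_{13}=0$. Then $D=2$, and the only $2$-pair with $S\neq\emptyset$ is $(1,\{3\})$, with $\gamma_2=1$. Removing one of the six mutations therefore changes the threshold from $1/(N+3)$ to
$$u_c=\frac{\ln N}{N\ln\ln N}.$$
Whenever $\liminf Nu>1$ and $\limsup u/u_c<1$, this pair is the only optimal one. In the mode, type 3 is then absent and type 2 is present at a vanishing frequency. Above $u_c$, the mode lies near $x^*$.

### B. Binary sequences

Let the strategies be the $2^D$ binary sequences of length $D\ge2$, with $R_{jk}=1$ for single-site changes and $R_{jk}=0$ otherwise. Fix $r\le D$ and a sequence $j$. Sequences at distance greater than $r$ can be put into $S$ at no cost.

Suppose that the members of $S$ at distance exactly $r$ differ from $j$ at $m$ sites in total. Then $\gamma_r=m$, and there are at most $\binom mr\le\frac mD\binom Dr$ such members. Hence the optimum has $m=D$ for $\tau<\binom Dr/D$, and $m=0$ for $\tau>\binom Dr/D$.

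Away from these ties, the sequences present in the mode form a Hamming ball. Its radius grows from $r-1$ to $r$ at
$$u\sim\frac1D\binom Dr\frac{\ln N}{N\ln_rN},\qquad r=1,\dots,D.$$
A ball of radius less than $D$ determines its center, so the frequency of the center tends to one. At the last transition, the mode jumps from a corner of the simplex to the uniform mixture.

## IV. Stationary distribution

Put $L=\ln^2N$ and $K=L^8$. For a state $i$ with $x=i/N$, define
$$G=\sum_k\ln\frac{N+1}{i_k+1},\qquad \ell_k=\ln\Big(1+\frac1{x_k+Ku}\Big),\qquad \Lambda=\sum_{l,k}x_lR_{lk}\ell_k .$$
The quantity $e^{G-\theta\Lambda}$ is a lattice version of the weight $\prod_kx_k^{\theta_k(i)-1}$ of [9,10]. The first lemma shows that it gives an upper bound even when the exponents vanish or grow with $N$.

**Lemma 1.** *Let $\theta\le(\ln N)^{3/2}$ and $0<\varepsilon<1$. Every state with $P(i)\ge N^{-d}$ satisfies*
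$$\ln[N^{d-1}P(i)]\le G-(1-\varepsilon)\theta\Lambda+C_\varepsilon(\theta+\ln_2N),\tag{5}$$
$$\ln[N^{d-1}P(i)]\le G+\ln P\big(|n-i|\le N/\ln N\big)+C\ln_2N.\tag{6}$$

**Lemma 2.** *If $\theta\ln_rN/\ln N\to\tau<\infty$, then $\max_nP(n)\ge N^{-(d-1)+\Phi_r(\tau)-o(1)}$.*

These bounds cannot distinguish a few individuals from none. That is the purpose of the third lemma.

**Lemma 3.** *Let $\theta\le L$. Consider a sequence of modes along which the limits*
$$\alpha_l=\lim\frac1{\ln N}\ln\frac{N+1}{i_l+1}\in[0,1]$$
*exist for all $l$. If $\alpha_k=1$ and $\limsup\theta_k(i)<1$, then $i_k=0$ for large $N$.*

Lemmas 1–3 are proved in Appendices A–C. We also need a standard concentration bound.

**Lemma 4.** *For all $\delta>0$, $P(|x-x^*|\ge\delta)\le Ce^{-c\theta\delta^2}$.*

*Proof.* The linear mutation flow is exponentially stable. Hence there is a positive definite quadratic form $V$ in $x-x^*$ that decays exponentially along it. Equation (2) gives $\mathcal LV\le-cuV+C/N$, and a jump changes $V$ by $O(\sqrt V/N+N^{-2})$. For a small constant $\eta>0$, the function $f=e^{\eta\theta V}$ therefore satisfies $\mathcal Lf\le\eta u\,(C-c\theta V)f$. The stationary mean of $\mathcal Lf$ is zero, and $(c\theta V-C)f\ge f-C'$ pointwise. So $f$ has bounded mean, and Markov's inequality applies. ∎

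## V. Most probable state

It suffices to argue along subsequences on which all relevant limits exist. Let $i$ be a mode, so that $P(i)\ge(N+1)^{-(d-1)}$. If $\theta\le(\ln N)^{3/2}$, Eq. (5) with $\varepsilon=1/2$ gives
$$\theta\Lambda\le2G+C(\theta+\ln_2N),\qquad\text{hence}\qquad\Lambda\le C\Big(1+\frac{\ln N}\theta\Big).\tag{7}$$
For an edge $l\to k$ we have $x_l\ell_k\le C\Lambda$ and $Ku\,\ell_k\le1$. Adding these and taking logarithms yields
$$\ell_l\ge\ln\ell_k-\ln(1+\Lambda)-C.\tag{8}$$
Each step backward in the mutation graph thus takes one more logarithm.

### A. Proof of Theorem 2

Here $\theta=o(\ln N)$. Assume that $x\to\bar x$, that $\theta_k(i)\to\vartheta_k\in[0,\infty]$, and that the $\alpha_k$ exist. Then $\ell_k/\ln N\to\alpha_k$ and $G/\ln N\to\sum_k\alpha_k$. Let $\Psi$ be the limit of $\ln[N^{d-1}P(i)]/\ln N$. Lemma 2 gives $\Psi\ge\Phi_r(\tau)$.

*The case $r\ge2$.* Put $S'=\{k:\alpha_k>0\}$. By Eq. (7), $\Lambda=o(\ln_{r-1}N)$. Induction with Eq. (8) shows that
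$$\ell_l\ge\ln_{s+1}N-\ln(1+\Lambda)-C\qquad\text{if }\ 1\le s=\operatorname{dist}(l,S')\le r-1.$$
Indeed, for $s\le r-2$ the right side is at least $\frac12\ln_{s+1}N$, which allows the next step. For $s=r-1$ it still tends to infinity. Hence all types within distance $r-1$ of $S'$ have vanishing frequency, and $(j,S')$ is an $r$-pair whenever $\bar x_j>0$.

If $\tau>0$, then $\Lambda=O(\ln_rN)$, so $\ell_l\ge(1-o(1))\ln_rN$ at distance $r-1$. In $\theta\Lambda=\sum_k\theta_k(i)\ell_k$ we keep only the types in $S'$ and those at distance $r-1$ from it. For any $\tau\geq0$, letting $\varepsilon\to0$ in Eq. (5) now gives
$$\Psi\le\sum_{k\in S'}\alpha_k(1-\vartheta_k)-\tau\sum_j\bar x_j\gamma_r(j,S')\le\sum_j\bar x_j\big[|S'|-\tau\gamma_r(j,S')\big]\le\Phi_r(\tau).$$
All these inequalities must be equalities. So $(j,S')$ is optimal whenever $\bar x_j>0$, and $\alpha_k=1$, $\vartheta_k=0$ on $S'$. By Lemma 3, the types in $S'$ are absent. All others have $\alpha_k=0$, that is, $N^{1-o(1)}$ individuals.

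*The case $r=1$.* Now $\vartheta_k=\tau\sum_j\bar x_jR_{jk}$. Since $\alpha_j=0$ whenever $\bar x_j>0$, Eq. (5) gives
$$\Psi\le\sum_j\bar x_j\sum_{k\ne j}\alpha_k(1-\tau R_{jk})\le\max_j\sum_{k\ne j}(1-\tau R_{jk})_+=\Phi_1(\tau).$$
Again equality holds, so every $j$ with $\bar x_j>0$ attains the maximum. Fix such a $j$ and let $k\ne j$. If $\tau R_{jk}>1$, then $\alpha_k=0$ and $k$ is present. If $\tau R_{jk}<1$, then $\alpha_k=1$. This forces $\tau R_{j'k}\le1$ for every $j'$ with $\bar x_{j'}>0$. Thus $\vartheta_k<1$, and $k$ is absent by Lemma 3. Hence $(j,S)$ is optimal. ∎

### B. Proof of Theorem 1

(a) Let $r\le D$ be the smallest index for which $\theta\ln_rN/\ln N$ has a finite limit $\tau$. Theorem 2 applies. If $r<D$, two types at distance $D$ give an $r$-pair with $|S|=1$ and $\gamma_r=0$. If $r=D$, then $\tau<\kappa$. In both cases $\Phi_r(\tau)>0$, so every optimal $S$ is nonempty.

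(b) If $\theta>(\ln N)^{3/2}$, Lemma 4 and $P(i)\ge(N+1)^{-(d-1)}$ give $i/N\to x^*$ directly. We may thus assume that $\theta\le(\ln N)^{3/2}$ and $\theta\ln_DN/\ln N\to\tau\in(\kappa,\infty]$. For finite $\tau$, only $S=\emptyset$ is optimal at $r=D$.

Let $D=1$. Theorem 2 settles finite $\tau$. For $\tau=\infty$, Eq. (7) gives $\Lambda=o(\ln N)$, whereas an absent type would give $\Lambda\ge c\ln N$.

Let $D\ge2$. Then $\theta\ge c\ln N/\ln_2N$ and $\Lambda=O(\ln_DN)$. We claim that $G=o(\theta)$. Suppose instead that $G\ge c\theta$. Then $\theta\Lambda\le CG$ by Eq. (7), and some type $k$ has $\ell_k\ge\sqrt{\ln N}$. By Eq. (8), $\ell_l\ge c\ln_{s+1}N$ whenever $1\le s=\operatorname{dist}(l,k)\le D-1$.

The most abundant type $j$ has bounded $\ell_j$. It is therefore at distance $D$ from $k$ and has an edge to a type at distance $D-1$. This gives $\Lambda\ge c\ln_DN$, and hence $G\ge c\theta\ln_DN$. Since $G\le C\ln N$, it follows that $\tau<\infty$ and $G\ge c\ln N$. But Theorem 2 with $S=\emptyset$ gives $G=o(\ln N)$, which proves the claim.

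Equation (6) now yields $P(|n-i|\le N/\ln N)\ge e^{-o(\theta)}$. By Lemma 4, $i/N\to x^*$. ∎

## VI. Local maxima under neutral dynamics

The value $1/(N+d)$ keeps an exact meaning on every mutation graph. Let $w=0$, and let $\bar u$ be the mean of the $d(d-1)$ off-diagonal entries of $q$. Take a state $i$ in which all types are present, and put $i^{kj}=i+e_k-e_j$, where $e_k$ is a unit vector. Equation (1) gives
$$N\sum_{k\ne j}\big[c_{kj}(i^{kj})-c_{kj}(i)\big]=(d-1)N+(N+d)(1-\operatorname{tr}q)=d(d-1)\big[(N+d)\bar u-1\big].$$
The stationary master equation at $i$ therefore reads
$$\sum_{k\ne j}c_{kj}(i^{kj})\big[P(i^{kj})-P(i)\big]=\frac{d(d-1)}N\big[1-(N+d)\bar u\big]P(i).$$
Since $P(i)>0$, there is no interior local maximum for $\bar u<1/(N+d)$, and no interior local minimum for $\bar u>1/(N+d)$. This holds for every $N\ge d$.

## VII. Discussion

With equal mutation rates, the value $1/(N+d)$ plays two roles. It is the rate above which an interior maximum can exist, and the rate above which the global maximum is interior. For neutral dynamics, the first role carries over to the mean rate on any graph. The second is taken by Eq. (3), which is larger by an unbounded factor as soon as one mutation is forbidden.

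For $D\ge2$ there is consequently a range in which $Nu\to\infty$ but $\limsup u/u_c<1$. In this range almost all probability lies near $x^*$ by Lemma 4, while the most probable state lacks some strategies. The maximum of a histogram and the typical population then give different pictures of diversity.

The theorems are asymptotic. Iterated logarithms grow very slowly, so Eq. (3) should not be read as a numerical approximation for small populations. We have not treated the window $u/u_c\to1$, a growing number of strategies, or selection stronger than $O(1/N)$, where the game may affect the thresholds.

## Appendix A: Derivation of the upper bound

We use the exponential change of measure for jump processes [13] and Bernstein's inequality for martingales [14]. The latter states that a martingale with jumps at most one and predictable variation at most $V$ moves by $\Delta$ with probability at most $2\exp[-\Delta^2/(2V+2\Delta)]$.

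Run the stationary process for a time $T=1/u$. Let $t$ denote the *remaining* time, so that $P(i)=\Pr(n(0)=i)$.

**Restriction to a tube.** Consider the tube
$$|n_k(t)-i_k|<L\big(1+t+\sqrt{i_kt}\,\big)\quad\text{for all }k\text{ and }t.$$
Suppose that coordinate $k$ first leaves it at $t$, with deviation $\Delta$. To end at $i$, it must move by $\Delta$ in the remaining time. Until it has done so, it jumps at rate at most $C(i_k+\Delta+\theta)$. Its drift contributes at most $C\theta t\le\Delta/2$. The probability of this is at most
$$2\exp\Big[-\frac{c\Delta^2}{(i_k+\Delta+\theta)t+\Delta}\Big]\le2e^{-c'L}.$$
Since $P(i)\ge N^{-d}$, we get $P(i)\le2\Pr(\mathcal E)$, where $\mathcal E$ is the event that the path stays in the tube and ends at $i$.

**Change of measure.** Put
$$p_k(t)=\frac{1-\varepsilon}{t+K+i_k/\theta},\qquad s_k(t)=u\sum_lR_{kl}\int_t^Tp_l(t')\,dt',$$
and let $v_k=p_k-s_k$ and $F(t,n)=e^{-v(t)\cdot n}$. The form of $p_k$ is borrowed from the Laplace transform of a critical branching process. We have
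$$F(T,n)\le1,\qquad\ln F(0,i)\ge(1-\varepsilon)\theta\Lambda-d\theta.$$
Moreover $\bar s=\max_ks_k\le Cu\min\{\ln(T/t),\ln N\}$, so $|v_k|\le1/K$. With $\theta_k=\theta_k(n)$, differentiation gives
$$\frac{(\mathcal L-\partial_t)F}F=\sum_{k,j}c_{kj}(e^{v_k-v_j}-1)-\sum_k\frac{n_kp_k^2}{1-\varepsilon}+\sum_k\theta_kp_k.\tag{A1}$$
By Eq. (2), the linear part of the first sum is
$$-v\cdot a\le-\sum_k\theta_kp_k+Cu\sum_k(n_k+\theta)p_k+C\theta\bar s.$$
Since $(v_k-v_j)^2\le(1+\varepsilon/2)(p_k^2+p_j^2)+C_\varepsilon\bar s^2$, the rest of that sum is at most
$$\big(1+\varepsilon/2+o(1)\big)\sum_k(n_k+C\theta)p_k^2+C_\varepsilon N\bar s^2.$$
The terms $\theta_kp_k$ cancel. Using $Cup_k\le\varepsilon p_k^2/4+C_\varepsilon u^2$, the total coefficient of $n_kp_k^2$ is negative. Thus (A1) is at most $C_\varepsilon[N(u^2+\bar s^2)+\theta\sum_kp_k^2]$, whose integral over $[0,T]$ is at most $C_\varepsilon\theta$.

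Let $Q$ be the law of the process with rates $c_{kj}e^{v_k-v_j}$ and the same initial distribution. Its density is
$$\frac{dQ}{d\Pr}=\frac{F(0,n(0))}{F(T,n(T))}\exp\Big[-\int_0^T\frac{(\mathcal L-\partial_t)F}F\,dt\Big].$$
Therefore
$$\Pr(\mathcal E)\le e^{-(1-\varepsilon)\theta\Lambda+C_\varepsilon\theta}\,Q(\mathcal E).\tag{A2}$$

**Probability of hitting a single state.** Label the types so that $i_d$ is largest. Call $k<d$ *active* at $t$ if $i_k\ge K$ and $t\le i_k/K$. Note that $i_k/K\le T$. On the active coordinates define
$$z=n-i,\qquad A_{kl}=2\Big(i_k\delta_{kl}-\frac{i_ki_l}N\Big),\qquad \Sigma=K\,\mathrm{Id}+tA,\qquad W=z\cdot\Sigma^{-1}z.$$
By the Cauchy–Schwarz inequality and $i_d\ge N/d$,
$$\tfrac2d\operatorname{diag}(i_k)\le A\le2\operatorname{diag}(i_k).$$

Inside the tube we have $W\le CL^2$. For active $k$ we also have $n_k=i_k(1+O(L^{-3}))$ and $\theta\le L^{-3}i_k$. The covariance rate of $z$ under $Q$ thus has entries $A_{kl}+O(L^{-3}\sqrt{i_ki_l})$. As a quadratic form, it lies between $(1-CL^{-3})A$ and $(1+CL^{-3})A$. Every type satisfies $n_j+\theta\le CL(1+t+i_j)$ in the tube, so the drift $\tilde a$ under $Q$ obeys
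$$|\tilde a_k|\le C\theta+C\max_j(n_j+\theta)|v_j|\le CL^2.$$

Put $H=e^{-W/2}$, $\xi=\Sigma^{-1}z$ and $h=\operatorname{tr}(\Sigma^{-1}A)$. A jump $e$ of $z$ changes $\ln H$ by $-\xi\cdot e-\frac12e\cdot\Sigma^{-1}e$. This is $O(L^{-3})$, because $|\xi|^2\le W/K$. For the generator $\tilde{\mathcal L}$ of $Q$, a second order expansion gives
$$\frac{\tilde{\mathcal L}H}H\le-\xi\cdot\tilde a-\frac{1-CL^{-3}}2\,h+\frac{1+CL^{-3}}2\,\xi\cdot A\xi .$$
Now $\partial_tH/H=\frac12\xi\cdot A\xi$ and $\xi\cdot A\xi\le Wh$, while $|\xi\cdot\tilde a|^2\le W\,\tilde a\cdot\Sigma^{-1}\tilde a$. Hence $(\tilde{\mathcal L}-\partial_t)H\le-g(t)H$ in the tube, with
$$g(t)=\Big(\frac12-\frac CL\Big)h-CL^3\sum_{k\text{ active}}(ti_k)^{-1/2}.$$
The last sum contributes $O(1/L)$ to $\int_0^Tg\,dt$. Comparing the eigenvalues of $A$ with those of $\frac2d\operatorname{diag}(i_k)$ gives
$$\int_0^Th\,dt\ge\sum_{k<d,\ i_k\ge K}\ln\Big(1+\frac{2i_k^2}{dK^2}\Big)\ge2\sum_{k<d}\ln\frac{i_k+1}K-C.$$

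As the process runs, $t$ decreases and further types become active. By the Schur complement formula, this can only increase $W$. So $H\exp(\int_t^Tg\,dt')$, stopped on leaving the tube, is a nonnegative supermartingale. It starts at a value at most one, and $H=1$ at the endpoint $i$. From any initial state, therefore,
$$Q(\mathcal E)\le C\prod_{k<d}\frac K{i_k+1}\le CK^dN^{-(d-1)}e^G.\tag{A3}$$
Equations (A2) and (A3) prove Eq. (5).

For Eq. (6), repeat the argument with $v=0$ and $T=N/K$. Then $Q=\Pr$, and the tube forces the initial state to lie within $N/\ln N$ of $i$. ∎

## Appendix B: Derivation of the lower bound

Fix an $r$-pair $(j,S)$ and write $\gamma=\gamma_r(j,S)$. Let $\mathcal A$ be the set of states with at most $L^3$ individuals in $S$. It has at most $N^{d-1-|S|+o(1)}$ elements, so it suffices to prove that $P(\mathcal A)\ge N^{-\tau\gamma-o(1)}$. We may assume $S\neq\emptyset$. Fix a small $\eta>0$.

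**Starting near a corner.** By Eq. (2), $a_k\ge\theta_k/2-C\theta x_k$. The stationary mean of $a_k$ vanishes, so $\langle x_k\rangle\ge c\langle x_l\rangle$ along each edge $l\to k$. Strong connectivity then gives $P(x_j\ge c_1)\ge c_1$ for some constant $c_1>0$.

In the range $c_1\le x_j\le1-\eta^2/2$, the upward and downward rates of $n_j$ both equal $n_j(1-x_j)(1+O_\eta(u))$. The stationary fluxes between $n_j=m$ and $n_j=m+1$ balance. Consecutive marginal probabilities in this range thus have ratio $1+O_\eta(u)$, and
$$P(x_j\ge1-\eta^2)\ge c_\eta e^{-C_\eta\theta}=N^{-o(1)}.\tag{B1}$$

**Steering the process.** Start from any state with $x_j\ge1-\eta^2$. Measure time in units of $1/u$, run for a time $\eta^2$, and let $t$ be the remaining time. Put
$$\delta_0=L^2/N,\qquad\delta_s=1/\ln_sN\quad(s\ge1).$$
For each $k$ with $s=\operatorname{dist}(k,S)\le r-1$, add $un_k/(t+\delta_s)$ to $c_{kj}$ and subtract it from $c_{jk}$. Switch this control off for good once $x_j<1-\eta$. While it is on, both rates are at least $(1-2\eta)n_k$, so their relative change is $o(1)$. Call the resulting law $Q$.

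The drift of $1-x_j$ under $Q$ is at most $C$. By the supermartingale inequality, the control is switched off with probability at most $C\eta$.

Let $Y_s(t)$ be the $Q$-expectation of the total frequency of types within distance $s$ of $S$, counted only while the control is on. The mutational parents of these types are within distance $s+1$, and $\delta_s$ increases with $s$. Hence
$$-Y_s'\le I_s-\frac{2Y_s}{t+\delta_s},\qquad I_s=\begin{cases}CY_{s+1},&s<r-1,\\ \gamma+C\eta,&s=r-1.\end{cases}$$
For $Z_s=Y_s/(t+\delta_s)^2$ this reads $-Z_s'\le I_s/(t+\delta_s)^2$, with $Z_s(\eta^2)\le\eta^{-4}$. Since $I_s\le C$, one integration gives $Y_s\le C_\eta(t+\delta_s)$. A second gives
$$\int_0^{\eta^2}Z_s\,dt\le\eta^{-2}+\int_0^{\eta^2}\frac{I_s}{t+\delta_s}\,dt.$$
For $s<r-1$ the right side is at most $C_\eta$, because $\delta_{s+1}\ln(1/\delta_s)\le1$. For $s=r-1$ it is at most $(\gamma+C\eta)\ln_rN+C_\eta$. Also $NY_0(0)\le C_\eta L^2$, so the process ends in $\mathcal A$ with $Q$-probability at least $1-C\eta$.

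**Cost of the control.** Multiplying a rate $\lambda$ by $y$ produces relative entropy at rate $\lambda(y\ln y-y+1)$. For $y\to1$ this is $(1+o(1))\lambda(y-1)^2/2$. The relative entropy of $Q$ with respect to the original law is therefore
$$\mathcal H\le(1+C\eta)\,\theta\sum_{s<r}\int_0^{\eta^2}Z_s\,dt\le(\tau\gamma+C\eta)\ln N.$$
The entropy inequality [13] states that $Q(E)\ln[1/\Pr(E)]\le\mathcal H+\ln2$ for every event $E$. So the original process ends in $\mathcal A$ with probability at least $N^{-\tau\gamma-C\eta}$. Combining this with Eq. (B1) and stationarity, and letting $\eta\to0$, proves Lemma 2. ∎

## Appendix C: Derivation of exact absence

Put $S=\{l:\alpha_l=1\}$, and let type $d$ be the most abundant. Choose $0<b<1/4$ such that $i_l\ge N^{4b}$ for all $l\notin S$. Suppose that $i_k\ge1$ along a subsequence. Let $i^0$ be obtained from $i$ by converting all individuals of type $k$ to type $d$. We compare $P(i)$ with $P(i^0)$.

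**A process with frozen coefficients.** Use the coordinates $m_l=n_l$ for $l\in S$, and $z_l=n_l-i_l$ for $l\notin S\cup\{d\}$. Let $\mathcal L_0$ generate the following independent motions.

- For each pair $\{l,j\}$ outside $S$, the vector $z$ jumps by $\pm(e_j-e_l)$, each at rate $\sigma_{lj}=i_li_j/N$. Here $e_d=0$.
- Each $m_l$ increases at rate $m_l+\theta_l(i)$ and decreases at rate $m_l$.

For a target $i'\in\{i,i^0\}$, let $f_t(n)$ be the probability that this process moves from $n$ to $i'$ in time $t$. Take $T=N^{2\varepsilon}$, with $\varepsilon>0$ small compared to $b/d$. We have $\partial_tf_t=\mathcal L_0f_t$ and $\sum_nP(n)\mathcal Lf_t(n)=0$. Since $i$ is a mode,
$$\Big|P(i')-\sum_nP(n)f_T(n)\Big|\le P(i)\int_0^T\sum_n\big|(\mathcal L-\mathcal L_0)f_t(n)\big|\,dt.\tag{C1}$$

Consider the box $m_l\le N^{3\varepsilon}$, $|z_l|\le N^{2\varepsilon}\sqrt{i_l}$. By Bernstein's inequality, $f_t$ is smaller than every power of $1/N$ at states outside the box and at their neighbors. These states can be ignored.

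At fixed $m$, the sum of $f_t$ over $z$ is at most one. The first difference of a Poisson distribution with mean $\sigma t$ has $\ell^1$ norm at most $C(1+\sigma t)^{-1/2}$, and each symmetric walk is the difference of two Poisson processes. Hence the second difference of $f_t$ along $e_j-e_l$ has $\ell^1$ norm in $z$ at most $C/(1+\sigma_{lj}t)$. Since $\sigma_{ld}\ge N^{4b}/d$, each first difference in $z$ has norm at most $CN^{-2b}t^{-1/2}$.

Inside the box, Eq. (2) shows that $\mathcal L-\mathcal L_0$ consists of the following terms.

1. For $l,j\notin S$, the rate $c_{lj}$ is $n_ln_j/N+O(\theta)$. The symmetric part $n_ln_j/N$ equals $\sigma_{lj}(1+O(N^{-b}))$. This leaves a second difference with coefficient $O(N^{-b}\sigma_{lj})$ and first differences with coefficient $O(\theta)$.
2. For $l\in S$, the total rates of exchange with types outside $S$ equal the frozen rates up to $O(N^{-b})$. The accompanying change of $z$ gives first differences with coefficient $O(N^{3\varepsilon})$.
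3. Exchanges within $S$ have rate $O(N^{-b})$.

We sum over the $O(N^{3\varepsilon d})$ values of $m$ and integrate over $t$. The integral in Eq. (C1) is then $O(N^{C\varepsilon-b})=o(1)$, where $C$ depends only on $d$. For both targets,
$$P(i')=\sum_{n\text{ in the box}}P(n)f_T(n)+o(P(i)).\tag{C2}$$

**Comparison of the targets.** The two functions $f_T$ differ only in the factor belonging to $m_k$, which is a critical birth-death process with immigration [15]. Write $\vartheta=\theta_k(i)<1$ and $\rho=T/(1+T)$. Started from $m_k$, the generating function of this process at time $T$, divided by its value at $y=0$, is
$$(1-\rho y)^{-\vartheta}\Big[1+\frac y{T(1+T)(1-\rho y)}\Big]^{m_k}.$$
Inside the box, this is dominated coefficientwise by $(1-y)^{-\vartheta}\exp[N^{-\varepsilon}y/(1-y)]$. All nonconstant coefficients of $(1-y)^{-\vartheta}$ are at most $\vartheta$. Since $1\le i_k\le N^{o(1)}$, the coefficient of $y^{i_k}$ is at most
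$$\vartheta+e^{N^{-\varepsilon}i_k}-1=\vartheta+o(1).$$
This coefficient is the ratio of the two functions $f_T$. Equation (C2) therefore gives $P(i)\le\vartheta P(i^0)+o(P(i))$. Since $P(i^0)\le P(i)$ and $\limsup\vartheta<1$, this is impossible. ∎
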